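# Incommensurate Clocks Raise the Sampling Limit of a Periodic Event-triggered Distributed Observer to 3 − √3 on Homogeneous Digraphs of Large Degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how slowly the followers may sample in the asynchronous periodic event-triggered (PET) distributed observer of Zheng, Shi and Zhang. Let $h_i$ be the product of the observer gain, the in-degree and the sampling period of follower $i$. The bound $h_i\le1$ ensures convergence, and equal periods can cause divergence under any larger bound. We show that incommensurate clocks do better. Consider digraphs with $N$ followers whose degrees are comparable and at least a constant times $\ln N$, and which can be balanced by bounded weights. On these graphs, any bound $h_i\le h<3-\sqrt3$ ensures convergence for all rationally independent sampling frequencies, and on an open dense set of periods of full measure. The constant is optimal: above it, there are graphs of this kind on which the observer diverges for an open set of periods. For a common period, we also show that suitable clock offsets attain $3-\sqrt3$ on every digraph rooted at the leader, and we find the exact limit for arbitrary offsets on undirected graphs.

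## I. Introduction

A distributed observer supplies each follower with an estimate of the leader's state and is a basic component of cooperative output regulation [2]. Zheng, Shi and Zhang [1] proposed a PET version in which follower $i$ tests its triggering condition at the multiples of its own period $T^i$. They treat this asynchrony as a difficulty and prove convergence for sufficiently small periods.

For a single common clock, the admissible periods of a related observer were characterized in [3]. For individual clocks, sufficient conditions for consensus and related problems are given in [4]–[7]. A condition that only bounds the periods from above must also cover equal periods, so it cannot go past the synchronous limit. On the other hand, desynchronization is known to change the stability of linear iterations [8], [9], and random asynchronous updates can stabilize an unstable iteration [10].

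Independently running clocks generically have incommensurate periods. This suggests a question about the observer of [1]: *what is its sampling limit for generic periods, rather than for the worst ones?* To our knowledge, this question has not been considered. It presents two difficulties.

1) The error system is quasi-periodic, so there is no monodromy matrix.

2) Incommensurate clocks come arbitrarily close to alignment infinitely often, and the error may grow during these episodes.

Our contributions are as follows.

- On homogeneous digraphs (Definition 1) with at least logarithmic degrees, rational independence raises the limit on gain × degree × period from $1$ to $3-\sqrt3\approx1.268$. We prove that this constant cannot be increased for the class.
- For a common period, designed offsets attain the same constant on every digraph rooted at the leader. On undirected graphs, a single eigenvalue gives the exact limit for arbitrary offsets.

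Section II formulates the problem. Section III treats individual periods, and Section IV treats a common period with offsets. Section V gives an example and Section VI concludes. The proofs are in the Appendix.

*Notations.* $\|\cdot\|$ is the Euclidean, spectral or $L^2$ norm, $\circ$ is the entrywise product, and $\operatorname{sinc}\vartheta=\sin\vartheta/\vartheta$. We put
$$q(h)=1-h+h^2/6,\qquad h_*=3-\sqrt3 ,$$
so that $h_*$ is the smaller root of $q$.

## II. Problem formulation and preliminaries

### A. Problem formulation

The leader is $\dot\nu=A\nu$, where $A$ is skew-symmetric and known to all $N\ge2$ followers. Let $a_{ij}=1$ if follower $i$ hears agent $j\neq i$, and $a_{ij}=0$ otherwise. Agent $0$ is the leader. Define
$$d_i=\sum_{j=0}^Na_{ij},\quad D=\operatorname{diag}(d_i),\quad \tilde A=[a_{ij}]_{i,j\ge1},\quad H=D-\tilde A,\quad P=D^{-1}\tilde A .$$
Throughout, the graph has a spanning tree rooted at the leader. Hence $P$ has spectral radius less than one.

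The observer of [1, Section III-A] is
$$\dot{\hat\nu}_i=A\hat\nu_i+\mu\sum_{j=0}^Na_{ij}(\bar\nu_j-\bar\nu_i),\qquad \bar\nu_0=\nu,\quad \mu>0. \tag{1}$$
Between broadcasts, $\dot{\bar\nu}_i=A\bar\nu_i$. Follower $i$ samples at the instants $(k+\varphi_i)T^i$, $k=0,1,\dots$, where $\varphi_i\in[0,1)$. At such an instant it broadcasts, resetting $\bar\nu_i$ to $\hat\nu_i$, if
$$\|\hat\nu_i(t)-\bar\nu_i(t)\|>\iota e^{-\gamma t}. \tag{2}$$
The setting of [1] is $\varphi_i=0$ and $\bar\nu_i(0)=\hat\nu_i(0)$.

We say that the observer *converges* if every $\hat\nu_i-\nu$ tends to zero exponentially, for all $\iota,\gamma>0$ and all $\hat\nu_i(0),\bar\nu_i(0)$. We say that it *diverges* if, for all $\iota,\gamma>0$, the error is unbounded for some initial data with $\bar\nu_i(0)=\hat\nu_i(0)$.

**Problem 1.** Determine how large the numbers $h_i=\mu d_iT^i$ may be if the observer is to converge for generic periods.

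**Definition 1.** The graph is *$K$-homogeneous* if $d_{\max}\le Kd_{\min}$ and there is $p\in[1,K]^N$ with $\sum_ip_ia_{ij}\le p_jd_j$ for every follower $j$.

If the follower graph is undirected or balanced, the second condition holds with $p_i=1$. A single link from the leader is allowed.

### B. Preliminaries

*1) Error system.* Put $z_i=e^{-At}(\hat\nu_i-\nu)$, so that $\|z_i\|=\|\hat\nu_i-\nu\|$. Let $x_i(t)$ be the value of $z_i$ at the latest sampling instant of follower $i$. Before the first such instant, put $x_i=\bar\nu_i(0)-\nu(0)$.

The signal $e^{-At}(\bar\nu_i-\nu)$ is constant between broadcasts. Write it as $x_i+e_i$. By (1) and (2), each coordinate satisfies
$$\dot z=-\mu H(x+e),\qquad |e_i(t)|\le\iota e^{\gamma T^i}e^{-\gamma t}. \tag{3}$$
The bound on $e$ does not depend on the initial data. We may therefore treat $z_i,x_i$ as scalars.

The *nominal system* is (3) with $e=0$. Its state is $X=(z,x)$ and its transition matrix is $\Phi(t,s)$. By variation of constants, uniform exponential stability of the nominal system implies that the observer converges.

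*2) One follower.* With $r_i=\mu d_i$, the nominal system reads $\dot z_i=r_i((Px)_i-x_i)$. Drop the index and put $h=rT$ and $k(t)=\lfloor t/T-\varphi\rfloor$. Call the set $\{t:k(t)=k\}$ *cell $k$*. The samples obey
$$x[k+1]=(1-h)x[k]+r\int_{\text{cell }k}v,$$
where $v$ is the input. So the map $\mathcal G:v\mapsto x$ has the kernel
$$g(t,s)=r(1-h)^{k(t)-k(s)-1}\ \text{ if }k(t)>k(s),\qquad g(t,s)=0\ \text{ otherwise}.$$

Suppose all $h_i\le1.4$. For the nominal system started at $t_0$, with signals extended by zero to $t<t_0$, we have
$$x=\operatorname{diag}(\mathcal G_i)Px+x^0,\qquad |x_i^0(t)|\le C\big(|z_i(t_0)|+|x_i(t_0)|\big)e^{-r_i(t-t_0)/2}, \tag{4}$$
with an absolute constant $C$. The other half of the state is controlled by
$$|z_i(t)-x_i(t)|\le|z_i(t_0)-x_i(t_0)|\,\mathbf 1_{t<t_0+T^i}+\int_{\max(t_0,\,t-T^i)}^t|\mu (Hx)_i| . \tag{5}$$

*3) Useful results.* Let $\bar{\mathcal G}$ and $\bar g$ be the averages of $\mathcal G$ and $g$ over $\varphi\in[0,1)$.

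**Lemma 1.** *Let $0<h\le1.4$.*

1) *For $t\ge s$, $|g(t,s)|\le5re^{-r(t-s)/2}$. Moreover, $\int g\,ds=\int g\,dt=1$, and $\int_\tau^\infty\int_{-\infty}^\tau g\,ds\,dt=1/r$ for every $\tau$.*

2) *$\bar{\mathcal G}$ is time-invariant, with frequency response*
$$G(\omega)=\frac{h\operatorname{sinc}^2(\omega T/2)}{e^{\mathrm i\omega T}-1+h}.$$
*If $h\le h_*$, then $|G(\omega)|^2\le(1+q(h)\omega^2/r^2)^{-1}$. If $h>h_*$, then $|G(\omega)|>1$ for all small $\omega\ne0$.*

3) *Let $r\in[1/K,1]$. There is a kernel $f(t,s)$, zero for $t<s$ and of mean zero in $\varphi$, such that $|f(t,s)|\le C_1e^{-(t-s)/(2K)}$ with $C_1=C_1(K)$, and*
$$\langle v+\dot v,(\mathcal G-\bar{\mathcal G})(u+\dot u)\rangle=\iint\dot v(t)f(t,s)\dot u(s)\,ds\,dt\qquad\text{for all }u,v\in H^1(\mathbb R).$$
*At each $(T,\varphi)$, the kernel is continuous in these parameters for almost every $(t,s)$.*

*Proof:* See Appendix A.

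We also use two published results.

**Lemma 2.** 1) *(Matrix Bernstein inequality [11, Theorem 1.6].) Let $Z_j$ be independent, mean-zero $N\times N$ matrices. Suppose $\|Z_j\|\le b$, $\|\sum\mathbb EZ_jZ_j^{\mathrm T}\|\le b$ and $\|\sum\mathbb EZ_j^{\mathrm T}Z_j\|\le b$. Then, for $0<\tau\le1$,*
$$\mathbb P\Big(\Big\|\sum Z_j\Big\|\ge\tau\Big)\le2Ne^{-\tau^2/(3b)}.$$

2) *(Weyl; see [12, Chapter 6].) Suppose $1,\alpha_1,\dots,\alpha_N$ are linearly independent over $\mathbb Q$. Then the averages of a continuous function on $\mathbb R^N/\mathbb Z^N$ along the rotation by $\alpha$ converge uniformly to its mean.*

## III. Individual sampling periods

We first record the worst-case limit. Its positive part is the classical convexity argument for asynchronous consensus (compare [4]) and is not new.

**Proposition 1.** *If all $h_i\le1$, the nominal system is uniformly exponentially stable, and the observer converges. For every $h>1$ there are arbitrarily large $1$-homogeneous graphs with $d_{\min}>N/2$ on which the observer diverges for equal periods, zero offsets and $h_i=h$.*

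*Proof:* See Appendix A.

### A. Below $3-\sqrt3$

**Theorem 1.** *For every $h<3-\sqrt3$ and $K\ge1$ there is $C_0=C_0(h,K)$ with the following property. Let the graph be $K$-homogeneous with $d_{\min}\ge C_0\ln N$. Suppose that*
$$\mu d_iT^i\le h\ \text{ for all }i,\qquad 1/T^1,\dots,1/T^N\ \text{ are linearly independent over }\mathbb Q .$$
*Then the observer converges for all offsets, both at $(T^1,\dots,T^N)$ and at all sufficiently close period vectors. In particular, it converges on an open dense subset of full measure of the box $\prod_i\big(0,h/(\mu d_i)\big)$.*

*Proof:* See Appendix B.

**Remark 1.** The sufficient condition of [1] requires $T^i<1/(6\mu\|H\|^2)$, and hence $h_i<1/(6d_{\max})$. For $1<h<h_*$, Proposition 1 shows that no condition involving only upper bounds on the periods can give Theorem 1.

**Remark 2.** The constant has a simple origin. The averaged impulse response $\bar g$ has mass one and second central moment
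$$\frac{1-h}{r^2}+\frac{T^2}{6}=\frac{q(h)}{r^2}.$$
The first term comes from the sampled recursion and becomes negative at $h=1$. The second comes from averaging over the offset, and it keeps the sum positive until $h=h_*$.

### B. Above $3-\sqrt3$

**Theorem 2.** *For every $h>3-\sqrt3$ there are $K\ge1$, $c_0>0$ and arbitrarily large $K$-homogeneous graphs with $d_{\min}\ge c_0N$ that have the following property. For each $\mu>0$, the observer with zero offsets diverges on a nonempty open set of period vectors satisfying $\mu d_iT^i\le h$ for all $i$.*

*Proof:* See Appendix C.

**Remark 3.** An open set contains rationally independent vectors, so the constant in Theorem 1 is optimal. The number $K$ in Theorem 2 depends on $h$, and the limit may be higher for a fixed $K$ or for undirected graphs. We have not optimized $C_0$. Theorem 1 also gives no uniform bound on the transient, since nearly equal clocks that start together stay nearly aligned for a long time.

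## IV. Extension: a common period with offsets

Now let $T^i=T$ for all $i$. If the offsets can be chosen, the homogeneity and degree conditions are not needed.

**Theorem 3.** *For every digraph with a spanning tree rooted at the leader, there are offsets $\varphi_i$, depending only on the graph, such that the observer converges whenever $\mu d_{\max}T\le3-\sqrt3$.*

**Theorem 4.** *Let the follower graph be undirected, and let the offsets $\varphi_i\in[0,1)$ be arbitrary. Put $S_{ij}=1-2|\varphi_i-\varphi_j|$. The observer converges if and only if*
$$\mu T\,\lambda_{\max}(H\circ S)<2 .$$

*Proof:* Both theorems are proved in Appendix D.

**Remark 4.** Since $S_{ij}=\int_0^1\operatorname{sgn}(t-\varphi_i)\operatorname{sgn}(t-\varphi_j)\,dt$, the matrix $S$ is positive semidefinite with unit diagonal. Schur's product theorem gives
$$d_{\max}\le\lambda_{\max}(H\circ S)\le\lambda_{\max}(H).$$
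Thus, on undirected graphs, offsets never reduce the admissible period. On a bipartite graph, giving the two sides the offsets $0$ and $1/2$ yields $H\circ S=D$, which is the best possible.

## V. Example

Let the followers form the complete bipartite graph $K_{m,m}$, and let each of them hear the leader. Then $d_i=m+1$, $K=1$ and $\lambda_{\max}(H)=2m+1$.

| Clocks | Convergence |
|---|---|
| Equal periods, zero offsets | if and only if $h_i<1+1/(2m+1)$ |
| Rationally independent frequencies | if all $h_i\le h<3-\sqrt3$ and $m\ge m_0(h)$ |
| Equal periods, offsets $0$ and $1/2$ on the two sides | if and only if $h_i<2$ |

For large $m$, the synchronous observer with $h_i=1.2$ diverges. Almost every small perturbation of its periods makes it converge.

## VI. Conclusions

On homogeneous digraphs of at least logarithmic degree, the sampling limit of the PET distributed observer is $1$ for the worst periods and $3-\sqrt3$ for generic periods. With a common period and designed offsets, the bound $3-\sqrt3$ suffices on every rooted digraph. We do not know whether the logarithmic degree condition can be removed from Theorem 1, or whether the constant in Theorem 3 is optimal.

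## Appendix

### A. Proof of Lemma 1 and Proposition 1

*Lemma 1, part 1).* The bound follows from $|1-h|\le e^{-h/2}$ and $k(t)-k(s)>(t-s)/T-1$. Both single integrals equal $\sum_{n\ge0}h(1-h)^n=1$.

For the double integral, let $\tau$ lie in cell $0$, with a fraction $\theta$ of that cell elapsed. For $s<\tau$, the integral $\int_\tau^\infty g(t,s)\,dt$ equals $1$ if $s$ is in cell $0$. It equals $(1-\theta)h(1-h)^{n-1}+(1-h)^n$ if $s$ is in cell $-n$. Integration over $s$ gives $\theta T+(1-\theta)T+T(1-h)/h=1/r$.

*Part 2).* For uniform $\varphi$, the probability that $k(t)-k(s)=n$ is $(1-|(t-s)/T-n|)_+$. So $\bar g$ depends only on $t-s$ and is a sum of hat functions. Its Fourier transform is $G$.

Put $\vartheta=\omega T/2$. Since $|e^{2\mathrm i\vartheta}-1+h|^2=h^2-4(h-1)\sin^2\vartheta$, we have
$$|G|^{-2}=\frac{1-\frac23\sin^2\vartheta}{\operatorname{sinc}^4\vartheta}+\frac{q(h)\,\omega^2}{r^2\operatorname{sinc}^2\vartheta}$$
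wherever $G\neq0$. Differentiating $\sum_k(\vartheta+k\pi)^{-2}=\csc^2\vartheta$ twice gives
$$\sum_{k\in\mathbb Z}\operatorname{sinc}^4(\vartheta+k\pi)=1-\tfrac23\sin^2\vartheta .$$
Hence the first fraction is at least $1$, and it is $1+O(\vartheta^4)$ near zero. Both claims follow.

*Part 3).* Put $g^0=g-\bar g$ and
$$g^1(t,s)=g^0(t,s)-\int_{-\infty}^sg^0(t,s')\,ds',\qquad f(t,s)=g^1(t,s)+\int_t^\infty g^1(t',s)\,dt' .$$
The three integrals in part 1) do not depend on $\varphi$, so they vanish for $g^0$. The first of them shows that $g^1=0$ for $t<s$. The other two show that $\int g^1(t,s)\,dt=0$, and hence $f=0$ for $t<s$.

The exponential bound and the zero mean are inherited from $g^0$. Integration by parts, first in $s$ and then in $t$, gives the identity. Continuity holds when $t$ and $s$ are not sampling instants, by dominated convergence. ∎

*Proposition 1.* Put $b=(I-P)^{-1}\mathbf 1>0$. Then $Pb\le\rho b$ for some $\rho<1$. If $h_i\le1$, then $g_i\ge0$. By Lemma 1, for small $\lambda>0$,
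$$\rho\max_i\sup_t\int g_i(t,s)e^{\lambda(t-s)}ds<1 .$$
Taking suprema over finite intervals in (4) now bounds $e^{\lambda(t-t_0)}|x_i(t)|/b_i$ by a constant times $\|X(t_0)\|$. Inequality (5) gives the same decay for $z$.

For the second claim, take the graph of Section V. At the common sampling instants, the component of $z$ along the top eigenvector of $H$ obeys a scalar recursion with multiplier $1-h(2m+1)/(m+1)$. For large $m$ this is less than $-1$. The forcing is bounded independently of the initial data, so a large initial value gives an unbounded solution. ∎

### B. Proof of Theorem 1

Increase $h$ slightly, keeping $h<h_*$, so that the estimates also cover nearby periods. Rescale time so that $\mu d_{\max}=1$. Then $r_i\in[1/K,1]$ and $T^i\le2K$. Write $m=d_{\min}$. The positive constants $c,C,c_1,C_2$ depend only on $h$ and $K$.

*Step 1) Factorization of the coupling.* Put $\Pi=\operatorname{diag}(p_id_i)$ and $W=\Pi^{1/2}P\Pi^{-1/2}$. The condition number of $\Pi$ is at most $K^2$.

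The rows of $P$ sum to at most one, and $\sum_i\Pi_{ii}P_{ij}\le\Pi_{jj}$. The Schur test therefore gives $\|W\|\le1$. The entries of $W$ lie in $[0,K/m]$, and its row and column sums are at most $K$. So every row and column of $W$ has squared norm at most $K^2/m$.

For $y\in\mathbb R^N$, put $y_0=0$. Definition 1 gives
$$y^{\mathrm T}\Pi(I-P)y\ge\frac12\sum_{i\ge1,\,j\ge0}p_ia_{ij}(y_i-y_j)^2\ge\frac{\|y\|^2}{2N^2}.$$
The last step uses the Cauchy–Schwarz inequality along a path from the leader to each follower. Since $\|\Pi\|\le KN$, we obtain $\|(I-W)^{-1}\|\le2KN^3$.

Take a singular value decomposition $W=U\Sigma V^{\mathrm T}$, and put
$$W_1=U\Sigma^{1/2},\qquad W_2=\Sigma^{1/2}V^{\mathrm T},\qquad B=W_2W_1 .$$
Up to an orthogonal change of basis, $B$ is the Aluthge transform of $W$. It is a contraction, and $(I-B)^{-1}=I+W_2(I-W)^{-1}W_1$. Hence
$$2\operatorname{Re}\xi^*(I-B)\xi\ge\|(I-B)\xi\|^2\ge cN^{-6}\|\xi\|^2\qquad(\xi\in\mathbb C^N). \tag{6}$$

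Put $\mathcal K=W_2\operatorname{diag}(\mathcal G_j)W_1$ and $\xi=W_2\Pi^{1/2}x$. Equation (4) yields
$$\xi=\mathcal K\xi+W_2\Pi^{1/2}x^0,\qquad \Pi^{1/2}x=\operatorname{diag}(\mathcal G_j)W_1\xi+\Pi^{1/2}x^0. \tag{7}$$

*Step 2) The averaged operator is dissipative.* Put $\bar{\mathcal K}=W_2\operatorname{diag}(\bar{\mathcal G}_j)W_1$. For $\xi\in L^2(\mathbb R;\mathbb R^N)$, let $u\in H^1$ solve $u+\dot u=\xi$.

By Lemma 1, the frequency response of $\bar{\mathcal K}$ has norm at most $1-c_1\omega^2/(1+\omega^2)$, with $c_1=q(h)/2$. It also differs from $B$ by at most $C|\omega|$. Use Plancherel's theorem with the first bound, and alternatively use (6) on the range $|\omega|\le cN^{-6}$. This gives
$$\langle\xi,(I-\bar{\mathcal K})\xi\rangle\ge\max\big\{c_1\|\dot u\|^2,\ cN^{-12}\|\xi\|^2\big\}. \tag{8}$$

*Step 3) Most offsets are close to the average.* By Lemma 1-3),
$$\langle\xi,(\mathcal K-\bar{\mathcal K})\xi\rangle=C_1\iint_{s\le t}e^{-(t-s)/(2K)}\,\dot u(t)^{\mathrm T}Y(t,s)\dot u(s)\,ds\,dt . \tag{9}$$
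Here $Y=W_2\Lambda W_1$, and $\Lambda=\Lambda(t,s)$ is diagonal with entries in $[-1,1]$. In particular, $\|Y\|\le1$. If $\varphi$ is uniform on the torus, the diagonal entries of $\Lambda$ are independent and have mean zero.

Fix $\epsilon\in(0,1)$ with $C_1(6K+1)\epsilon\le c_1/4$. Let $E$ be the diagonal projection onto the entries of $\Sigma$ that exceed $\epsilon^2$. Then
$$\|Y\|\le2\epsilon+\|EYE\|\le2\epsilon+\epsilon^{-2}\|W\Lambda W\| .$$
The matrix $W\Lambda W$ is the sum over $j$ of $\Lambda_{jj}$ times the product of column $j$ and row $j$ of $W$. By Step 1, Lemma 2-1) applies with $b=K^2/m$ and $\tau=\epsilon^3$. Thus
$$\mathbb P(\|Y(t,s)\|>3\epsilon)\le2Ne^{-cm}.$$

Let $\Theta$ be a block length with $2KC_1e^{-\Theta}\le c_1/4$, and define
$$\Psi(\varphi)=\epsilon^{-2}\iint_{0\le s\le t\le2\Theta}\big(\|Y(t,s)\|-3\epsilon\big)_+^2\,ds\,dt .$$
By dominated convergence, $\Psi$ is jointly continuous in the offsets and the periods. Moreover,
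$$\mathbb E\Psi\le CN\Theta^2e^{-cm}. \tag{10}$$

Suppose that $\Psi(\varphi)\le1$ and that $\xi$ is supported in $[0,\Theta]$. Then $u=0$ on $(-\infty,0)$, and $\|\dot u\|_{L^2(2\Theta,\infty)}\le e^{-\Theta}\|\dot u\|$. In (9), bound $\|Y\|$ by $3\epsilon+(\|Y\|-3\epsilon)_+$ for $t\le2\Theta$, and by $1$ for $t>2\Theta$. Young's convolution inequality and the Cauchy–Schwarz inequality bound the modulus of (9) by
$$C_1\big(6K\epsilon+\epsilon+2Ke^{-\Theta}\big)\|\dot u\|^2\le\tfrac12c_1\|\dot u\|^2 .$$
Together with (8), this proves
$$\langle\xi,(I-\mathcal K)\xi\rangle\ge cN^{-12}\|\xi\|^2. \tag{11}$$

*Step 4) Contraction over a good block.* Keep $\Psi(\varphi)\le1$, and start the nominal system at any $s\in[0,\Theta]$. By causality, we may apply (11) to the solution $\xi$ of (7) truncated to $[s,\Theta]$. Using also (4), (5) and $\|\mu H\|\le C$, we obtain
$$\int_s^\Theta\|\Phi(t,s)X\|^2dt\le CN^{24}\|X\|^2 . \tag{12}$$

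We now follow Datko's argument [13]. The absolute row sums of $\mu H$ are at most $2$. So, for all offsets,
$$\|\Phi(t,s)\|\le\sqrt{2N}\,e^{2(t-s)} . \tag{13}$$
Applying (13) on the last unit interval of the block and then (12) gives $\|\Phi(\Theta,s)\|^2\le CN^{25}$ for all $s\in[0,\Theta]$. Therefore
$$\Theta\|\Phi(\Theta,0)X\|^2=\int_0^\Theta\|\Phi(\Theta,s)\Phi(s,0)X\|^2ds\le CN^{49}\|X\|^2 .$$
Choose $\Theta\in[C_2N^{49},2C_2N^{49}]$ with $C_2$ large. Then $\|\Phi(\Theta,0)\|\le e^{-1}$ whenever $\Psi(\varphi)\le1$. Using (13) in the other case, we have for every $\varphi$
$$\ln\|\Phi(\Theta,0)\|\le-1+4\Theta\,\Psi(\varphi). \tag{14}$$

*Step 5) Averaging along the actual clocks.* By (10), the mean of the right side of (14) is at most $-1+CN^{148}e^{-cm}$. This is less than $-1/2$ if $m\ge C_0\ln N$ with $C_0$ large.

Advancing time by $\Theta$ rotates the offsets by $-(\Theta/T^1,\dots,\Theta/T^N)$. The numbers $1/T^i$ are rationally independent, so this rotation satisfies Lemma 2-2) for all but countably many $\Theta$. Choose such a $\Theta$.

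There is then an $n_0$ such that the right sides of (14), summed over $n_0$ consecutive blocks, are less than $-n_0/2$ for every initial $\varphi$. By continuity and compactness, this strict inequality persists for nearby periods. For all these periods,
$$\|\Phi(t+n_0\Theta,t)\|\le e^{-n_0/2}\qquad\text{for all }t .$$
With (13), this is uniform exponential stability. The last assertion holds because rationally independent frequency vectors are dense and have full measure. ∎

### C. Proof of Theorem 2

The idea is to feed a slowly sampling layer back to itself through fast followers that act as a narrow-band filter.

*Step 1) An amplified frequency.* Fix $h'$ with $h_*<h'<\min\{h,1.4\}$. Let $G$ be the response in Lemma 1 for $r=1$ and $T=h'$. Choose $\omega_0>0$ such that $|G(\omega_0)|>1$ and $\omega_0h'/2\pi$ is irrational.

The shifted Fejér kernel
$$\kappa(t)=\sum_{|k|\le n}\kappa_ke^{\mathrm ik\omega_0t},\qquad \kappa_k=\Big(1-\frac{|k|}{n+1}\Big)e^{\mathrm ik\psi},$$
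is nonnegative. Choose $n$ and $\psi$ so that $\kappa_1G(\omega_0)$ is real and greater than one. Put $\zeta_k=\kappa_kG(k\omega_0)-1$, so that $\zeta_1>0$. Fix $\sigma>0$ smaller than every positive $\operatorname{Re}\zeta_k$.

In this proof, $C$ depends only on the choices made in this step.

*Step 2) The graph.* For small $\delta>0$, put $f_\delta(t)=\delta e^{-\delta t}\kappa(t)$ on $t\ge0$. This function is nonnegative and has integral $1+O(\delta)$. Let
$$E_{l,R}(t)=\frac{R^lt^{l-1}e^{-Rt}}{(l-1)!}$$
be the Erlang density. There are positive integers $R,M,l_1,\dots,l_M$ such that
$$\ell=E_{1,MR}*\frac1M\sum_{\alpha=1}^ME_{l_\alpha,R}\qquad\text{satisfies}\qquad\|\ell-f_\delta\|_{L^1}\le C\delta. \tag{15}$$

To see this, normalize $f_\delta$ to a density $\tilde f$, and give $E_{l,R}$ the weight $\int_{(l-1)/R}^{l/R}\tilde f$. The resulting mixture at $t$ is $\mathbb E\big[R\int_{J/R}^{(J+1)/R}\tilde f\big]$, where $J$ is Poisson with mean $Rt$. As $R\to\infty$ it converges to $\tilde f$ pointwise, and hence in $L^1$ by Scheffé's lemma. Truncate the mixture and approximate the weights by fractions with denominator $M$. Finally, replace $M$ by a large multiple, so that convolution with $E_{1,MR}$ changes the mixture little.

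For a large integer $m$, form the following layers. Each follower hears every member of the layers that feed its own.

- An *active layer* has $Rm$ followers and is fed by the collector.
- There are $M$ *chains*. Chain $\alpha$ consists of $l_\alpha$ consecutive layers of $Rm$ followers, and its first layer is fed by the active layer.
- The *collector* has $m$ followers and is fed by the last layers of all chains. One of its members also hears the leader.

The degrees are $m$, $Rm$ and $MRm$, respectively, with one extra link for the follower that hears the leader. The weights $p=MR$, $1$ and $R$ on the three parts satisfy Definition 1 with $K=MR+1$. The graph is rooted at the leader, and $d_{\min}/N$ does not depend on $m$.

Rescale time so that $\mu=1/m$. The rates $r_i$ are then $1$, $R$ and $MR$, apart from the one extra link. Give the active followers arbitrary periods in $(h'-\delta,h')$, and give all others arbitrary periods in $(0,\tau_0)$. These period vectors form an open set, and $h_i\le h$ on it if $\tau_0$ is small.

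*Step 3) The loop equations.* Let $w$ and $y$ be the averages of $x_i$ over the active layer and over the collector. Use the norm
$$\|v\|_*=\delta\int_0^\infty e^{-\sigma\delta t}|v(t)|\,dt .$$
A causal kernel $g$ has operator norm at most $\sup_s\int|g(t,s)|\,dt$ in this norm.

Start the first layer of each chain at $z_i(0)=x_i(0)=LR/\delta$, and start all other followers at zero. Divide the solution by $L$. Suppose, for a contradiction, that it is bounded.

As $T\to0$ with $r$ fixed,
$$\sup_s\int_s^\infty\big|g(t,s)-re^{-r(t-s)}\big|\,dt\to0,$$
and the free response $(1-rT)^{\lfloor t/T\rfloor}$ tends to $e^{-rt}$ in $L^1$. The link from the leader changes the map from $w$ to $y$ by $O(1/m)$. The triggering errors in (3) contribute $O(1/L)$. Take $\tau_0$ small and $m$ large, and then take $L$ large. By (15),
$$y=f_\delta*w+f_\delta/\delta+\varepsilon_1,\qquad w=\operatorname{avg}_j\mathcal G_jy+\varepsilon_2, \tag{16}$$
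where $j$ ranges over the active layer, $\|\varepsilon_1\|_*\le C\delta(1+\|w\|_*)$ and $\|\varepsilon_2\|_*\le\delta$.

For $|k|\le n$, define bounded functions $a_k$ by
$$\dot a_k=-\delta a_k+\delta\kappa_ke^{-\mathrm ik\omega_0t}w,\qquad a_k(0)=\kappa_k . \tag{17}$$
Then $y=\sum_ke^{\mathrm ik\omega_0t}a_k+\varepsilon_1$. Put $Q=1+\sum_k\|a_k\|_*$. For small $\delta$, (16) and (17) give
$$\|w\|_*\le CQ,\qquad\|\dot a_k\|_*\le C\delta Q .$$

*Step 4) Averaging.* Define
$$\beta_{jl}(t)=\int_{-\infty}^tg_j(t,s)e^{-\mathrm il\omega_0(t-s)}ds .$$
This function is bounded and $T^j$-periodic. Its mean is $G_j(l\omega_0)=G(l\omega_0)+O(\delta)$. By Lemma 1-1),
$$\big|\mathcal G_j(e^{\mathrm il\omega_0\cdot}a_l)(t)-e^{\mathrm il\omega_0t}\beta_{jl}(t)a_l(t)\big|\le Ce^{-t/2}+C\int_0^te^{-(t-s)/2}|\dot a_l(s)|\,ds .$$
The right side has $*$-norm at most $C\delta Q$. Substitution into (17) gives
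$$\dot a_k=\delta\zeta_ka_k+\delta\sum_l\chi_{kl}a_l+\delta\varepsilon_{3k},\qquad\|\varepsilon_{3k}\|_*\le C\delta Q,$$
where
$$\chi_{kl}(t)=\kappa_k\operatorname{avg}_j\Big[e^{\mathrm i(l-k)\omega_0t}\beta_{jl}(t)-\mathbf 1_{k=l}\,G_j(l\omega_0)\Big].$$

The primitives $\Xi_{kl}(t)=\int_0^t\chi_{kl}$ are bounded by $C$. For $k=l$, each term in the average is periodic with mean zero. For $k\ne l$, its integrals over successive periods form a geometric sequence with ratio $e^{\mathrm i(l-k)\omega_0T^j}$. For small $\delta$ this ratio stays away from $1$, by the choice of $\omega_0$.

Consequently, the bounded functions $b_k=a_k-\delta\sum_l\Xi_{kl}a_l$ satisfy
$$\dot b_k=\delta\zeta_kb_k+\delta\varepsilon_{4k},\qquad b_k(0)=\kappa_k,\qquad\|\varepsilon_{4k}\|_*\le C\delta Q .$$
If $\operatorname{Re}\zeta_k\le0$, forward integration gives $\|b_k\|_*\le(1+C\delta Q)/\sigma$. Otherwise $\operatorname{Re}\zeta_k>\sigma$, and boundedness forces
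$$b_k(t)=-\delta\int_t^\infty e^{\delta\zeta_k(t-s)}\varepsilon_{4k}(s)\,ds .$$
In this case $|b_k(0)|+\|b_k\|_*\le C\delta Q$.

Summing over $k$ yields $Q\le C+C\delta Q$, so $Q\le C$ for small $\delta$. Since $\zeta_1>0$, it follows that $|\kappa_1|=|b_1(0)|\le C\delta$. This is false if $\delta$ is chosen small enough in Step 2. Hence the solution is unbounded. ∎

### D. Proof of Theorems 3 and 4

*Step 1) The characteristic polynomial.* Put $x_i[k]=z_i((k+\varphi_i)T)$ for $k\ge0$, and let $x_i[-1]$ be the initially held value. Write $\theta_{ij}=\varphi_i-\varphi_j$. Integrating (3) over one cell of follower $i$ gives
$$x_i[k+1]=x_i[k]-\mu T\sum_jH_{ij}\Big((1-|\theta_{ij}|)\,x_j[k]+|\theta_{ij}|\,x_j[k+\operatorname{sgn}\theta_{ij}]\Big)+O(e^{-\gamma kT}). \tag{18}$$
The characteristic matrix is
$$\Delta(\zeta)=(\zeta-1)I+\mu T\,H\circ S(\zeta),\qquad S_{ij}(\zeta)=1-|\theta_{ij}|+|\theta_{ij}|\zeta^{\operatorname{sgn}\theta_{ij}} .$$
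Order the followers by their offsets. The coefficient of $x[k+1]$ in (18) is then triangular with unit diagonal. Therefore $\det(\zeta\Delta(\zeta))$ is monic of degree $2N$, and it is the characteristic polynomial of the recursion for $(x[k],x[k-1])$.

If all its roots lie in the open unit disc, the observer converges. Conversely, suppose that some root has modulus at least one. By choosing $\hat\nu_i(0)$ and $\bar\nu_i(0)$, we can prescribe $(x[0],x[-1])$ up to a bounded error. The forcing in (18) has a summable bound that does not depend on this choice. So a large initial component along a left eigenvector for that root does not tend to zero.

*Step 2) Proof of Theorem 3.* Define $p>0$ by $p^{\mathrm T}H=\mathbf 1^{\mathrm T}$, and put $b_{ij}=p_ia_{ij}+p_ja_{ji}$ for followers $i,j$. Then $\sum_jb_{ij}<2p_id_i$.

Choose offsets that maximize $\sum_{i,j}b_{ij}\rho_{ij}$, where $\rho_{ij}=|\theta_{ij}|(1-|\theta_{ij}|)$. For $j\ne i$, the average of $\rho_{ij}$ over $\varphi_i$ is $1/6$. Maximality in each coordinate therefore gives
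$$\sum_jb_{ij}\rho_{ij}\ge\frac16\sum_jb_{ij}\qquad\text{for every }i. \tag{19}$$

Let $\zeta=e^{2\mathrm i\vartheta}$ and $c=(1-\frac23\sin^2\vartheta)^{1/2}$. Since $|S_{ij}(\zeta)|^2=1-4\rho_{ij}\sin^2\vartheta$, Jensen's inequality and (19) give
$$\sum_jb_{ij}|S_{ij}(\zeta)|\le c\sum_jb_{ij}.$$
Also, $h_i\le h_*$ implies $|\zeta-1+h_i|\ge ch_i$.

Suppose $\Delta(\zeta)v=0$ with $v\ne0$. Then $cd_i|v_i|\le\sum_ja_{ij}|S_{ij}(\zeta)||v_j|$ for each $i$. Multiplying by $p_i|v_i|$ and summing gives
$$c\sum_ip_id_i|v_i|^2\le\frac12\sum_i|v_i|^2\sum_jb_{ij}|S_{ij}(\zeta)|<c\sum_ip_id_i|v_i|^2 ,$$
a contradiction.

Thus no root meets the unit circle while $0<\mu d_{\max}T\le h_*$. By Proposition 1, all roots are inside the circle for small $T$. By continuity they remain inside on the whole range.

*Step 3) Proof of Theorem 4.* If $H$ is symmetric, then $H\circ S(e^{\mathrm i\omega})$ is Hermitian. Its ordered eigenvalues $\lambda_k(\omega)$ are real, continuous and $2\pi$-periodic, and
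$$\det\Delta(e^{\mathrm i\omega})=\prod_{k=1}^N\big(e^{\mathrm i\omega}-1+\mu T\lambda_k(\omega)\big).$$
Each factor has imaginary part $\sin\omega$, and it is positive at $\omega=0$ because $H$ is positive definite. At $\omega=\pi$ it equals $\mu T\lambda_k(\pi)-2$, where the $\lambda_k(\pi)$ are the eigenvalues of $H\circ S$.

If one of these values is zero, then $-1$ is a root. Otherwise, the $k$th factor winds once around the origin when $\mu T\lambda_k(\pi)<2$, and does not wind around it when $\mu T\lambda_k(\pi)>2$. By the argument principle, all $2N$ roots lie in the open unit disc exactly when $\mu T\lambda_{\max}(H\circ S)<2$. Step 1 completes the proof. ∎
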